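\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath,amssymb,booktabs}

\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\fam}{\mathfrak{G}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Code}{\mathrm{Code}}
\newcommand{\Seeds}{\mathrm{Seeds}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Free}{\mathrm{Free}}
\newcommand{\Fired}{\mathrm{Fired}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\FF}{\mathbb{F}}

\title{A Conditional Lower Bound for\\ Vertex-Ranked $\limsup$-Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Weinert showed that, over every proper prefix-independent class of games, a
vertex-ranked $\limsup$-game with $n$ vertices can be solved with $\bigo(n^2)$
calls to a solver for the class. We ask how far this overhead can be lowered.

We construct a proper class of succinctly described Muller games whose winning
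regions a randomized algorithm computes in almost linear time. Assuming the
Orthogonal Vectors hypothesis, no algorithm solves the corresponding
$\limsup$-games with an overhead of $n^{1/2-\varepsilon}$ or
$h^{1-\varepsilon}$, where $h$ counts the vertices whose rank exceeds the given
bound. This includes algorithms that inspect the winning condition. The bound
in terms of $h$ is tight for solvers that return winning regions. In terms of
$n$, we also lower Weinert's upper bound to $\bigo(n^{4/3}\log^{1/3}n)$ calls.
\end{abstract}

\section{Introduction}

A simple way to make an infinite game quantitative is to rank its vertices.
Player~$0$ must still satisfy a qualitative winning condition, but she also pays
the largest rank that the play visits, or the largest one that it visits
infinitely often. Weinert~\cite{Weinert} introduced these vertex-ranked $\sup$-
and $\limsup$-games as targets for quantitative reductions. Their usefulness
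depends on how much harder they are than the underlying qualitative games.

His results treat the two variants quite differently. Suppose that a proper
class of games, which in particular is closed under sub-arenas, is solvable in
time $t$. Then a $\sup$-game costs one attractor computation and one call to the
solver. If the class is prefix-independent, then a $\limsup$-game $\game$ with
$n$ vertices costs time $\bigo(n^3+n^2\cdot t(|\game|))$
\cite[Sections~4.1 and~4.2]{Weinert}. The latter algorithm iterates the solver in
the manner of the classical algorithm for B\"uchi games~\cite{CHP}. This leaves
open whether a polynomial factor in front of $t$ is needed at all.

Lower bounds for related iterations are known when access to the input is
restricted. Parys~\cite{Parys} bounds the number of queries needed to evaluate
nested fixed points, and Chatterjee et al.~\cite{Symbolic} bound the number of
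symbolic steps needed for co-B\"uchi conditions. Such bounds do not apply to an
algorithm that may read the description of the game. Conditional lower bounds
for unrestricted algorithms exist for particular conditions, such as generalized
B\"uchi conditions~\cite{GenBuchi}, but they do not separate a class from its
vertex-ranked extension.

Closure under sub-arenas makes such a separation difficult. A sub-arena can
hard-wire the results of any iterations of Weinert's algorithm, or connect the
iterations so that one feeds the next. The qualitative solver must be fast on
all of these sub-arenas. Thus, the game has to contain a computation that is
expensive to perform but cheap to check, and no sub-arena may force the solver to
perform it.

\paragraph*{Contributions}
We give such a separation (Theorem~\ref{thm:lower}). We construct a proper
prefix-independent class whose winning regions, and hence whose $\sup$-games,
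are solvable in almost linear time by a randomized algorithm. Under the
Orthogonal Vectors hypothesis, its $\limsup$-games take longer by a factor of
almost $h$, the number of vertices whose rank exceeds the bound. The hard games
use two ranks and have $h=\Theta(\sqrt n)$. We know of no earlier lower bound on
this overhead that applies to arbitrary algorithms.

The class is built for this purpose, and its solver is randomized. Weinert's
theorem extends to such solvers at the cost of a logarithmic factor.
Remark~\ref{rem:random} explains why our solver is unlikely to have a
deterministic counterpart.

We complement the lower bound with two upper bounds (Theorem~\ref{thm:upper}).
A routine refinement of Weinert's analysis shows that $h+1$ computations of
winning regions suffice, so our bound in terms of $h$ is tight. Moreover, under
exactly his assumptions, we replace his $n^2$ calls by
$\bigo(n^{4/3}\log^{1/3}n)$. Table~\ref{tab:results} summarizes the results.

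\begin{table}
\centering\footnotesize
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c}\toprule
Solver returns & Calls in~\cite{Weinert} & Calls in this work & Excluded overhead\\\midrule
Winning regions & $\bigo(n)$ & $h+1$ & $h^{1-\varepsilon}$\\
Winner from one vertex & $\bigo(n^2)$ & $\bigo(n^{4/3}\log^{1/3}n)$ & $n^{1/2-\varepsilon}$\\\bottomrule
\end{tabular}
\caption{The overhead of $\limsup$-games over proper prefix-independent classes.
The last column assumes the Orthogonal Vectors hypothesis and allows randomized
solvers.}
\label{tab:results}
\end{table}

The computation that we embed is the evaluation of a low-degree polynomial. We
check it with the technique of Lund et al.~\cite{LFKN}, as used in Williams'
Merlin--Arthur protocols~\cite{WilliamsMA}. Choudhuri et al.~\cite{PPAD} use a
related idea, a counting procedure whose intermediate states can be checked, to
show hardness of finding Nash equilibria. Our new ingredient is an arena in which
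no sub-arena can follow more than polynomially many conceivable computations.
Our algorithm borrows two ideas from graph algorithms: search from vertices that
have lost an edge~\cite{HT}, and use that the opponent's vertices in a small trap
have few successors~\cite{CH}.

\paragraph*{Structure of this work}
Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:lower} we construct
the games, analyze their sub-arenas, and derive the lower bound.
Section~\ref{sec:upper} contains the upper bounds.

\section{Preliminaries}
\label{sec:prelim}

We write $[k]=\{0,\dots,k-1\}$. For a word $y$, we write $y_{\le j}$ and $y_{<j}$
for its prefixes of length $j$ and $j-1$. Algorithms run on a random-access
machine. Randomized algorithms may err with probability at most $1/3$ on each
input.

\subsection{Qualitative and Vertex-Ranked Games}

We use the definitions of~\cite{Weinert}. An \emph{arena} is a finite directed
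graph $(V,E)$ without terminal vertices, with an initial vertex and a partition
of $V$ between Player~$0$ (she) and Player~$1$ (he). A \emph{sub-arena} is an
arena obtained by deleting vertices and edges. A \emph{qualitative game}
$\game=(\arena,\Win)$ adds the set $\Win$ of plays won by Player~$0$. Its size
$|\game|$ is $|V|$ plus the length of the description of $\Win$. The
\emph{winning region} of a player is the set of vertices from which that player
has a winning strategy. The \emph{$i$-attractor} of a set $X$ consists of the
vertices from which Player~$i$ can force a visit to $X$.

A condition is \emph{prefix-independent} if adding or removing a finite prefix
never changes the winner of a play. A \emph{Muller condition} depends only on
the set of vertices visited infinitely often. Muller games are
prefix-independent and determined. A class $\fam$ of games is \emph{proper} if it
is closed under passing to sub-arenas and under changing the initial vertex, and
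if its games are determined and finitely representable.

A \emph{vertex-ranked $\limsup$-game over $\fam$} is a game from $\fam$ with a
natural number, its rank, assigned to each vertex. A play in $\Win$ costs the
largest rank that it visits infinitely often, and every other play costs
$\infty$. Player~$0$ \emph{wins with respect to $b$} if she can enforce cost at
most $b$. Deciding this is the \emph{threshold problem}. We call a vertex
\emph{high} if its rank exceeds $b$. Throughout, $n$ is the number of vertices
and $h$ is the number of high vertices.

\subsection{Orthogonal Vectors}

An instance of Orthogonal Vectors consists of two lists of $M$ vectors from
$\{0,1\}^D$, where $D=\lceil\log^2M\rceil$. The question is whether some vector
of the first list is orthogonal, over the integers, to some vector of the second.
The \emph{Orthogonal Vectors hypothesis} states that for no $\varepsilon>0$ does
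a randomized algorithm decide this in time $\bigo(M^{2-\varepsilon})$. It follows
from the Strong Exponential Time Hypothesis for randomized
algorithms~\cite{IPZ,WilliamsOV}.

\section{A Lower Bound for Vertex-Ranked $\limsup$-Games}
\label{sec:lower}

Our main result is the following. The parameter $d$ shows that an additive
polynomial term, such as the $n^3$ in Weinert's bound, does not help.

\begin{theorem}
\label{thm:lower}
For every $d\ge1$ there are a proper class $\fam$ of Muller games and a monotonic
function $t(x)=x^{1+o(1)}$ with the following properties.
\begin{enumerate}
\item A randomized algorithm computes the winning regions of every
$\game\in\fam$ in time $t(|\game|)$.
\item If the Orthogonal Vectors hypothesis holds, then for no $\varepsilon>0$
does a randomized algorithm solve the threshold problem for vertex-ranked
$\limsup$-games $\game$ over $\fam$ in time
\[
\bigo\bigl(n^d+(h^{1-\varepsilon}+n^{1/2-\varepsilon})\cdot t(|\game|)\bigr)\enspace.
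\]
This holds already for ranks in $\{0,1\}$ and $b=0$.
\end{enumerate}
\end{theorem}

Intuitively, the winning region of our $\limsup$-game spells a word $y$, one
letter at a time. We show that every sub-arena gives rise to a short list of
guesses for $y$, and that the qualitative solver has to learn $y$ only up to a
point where all guesses have failed. We then choose a word $y$ for which guesses
can be checked quickly, but whose last letter answers an instance of Orthogonal
Vectors.

\subsection{Games that Spell a Word}

Fix $T\ge1$. A \emph{node} is a tuple
\[
v=(j,a,c,s)\in\{1,\dots,T\}\times\{0,1\}\times\{1,2,3\}\times\{0,1\}\enspace.
\]
It lies in \emph{layer} $j$ and on \emph{rail} $(j,a)$, and its \emph{partner} is
$\bar v=(j,a,c,1-s)$. Thus, each layer has two rails, and each rail consists of
three pairs of partners. The arena $\arena_T$ has the following vertices and
edges.
\begin{itemize}
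\item Each node $v$ is a vertex of Player~$0$ with a self-loop.
\item For each node $v$, there is a vertex $\ell_v$ of Player~$0$ with edges
$v\to\ell_v\to\bar v$. We call this path the \emph{link} from $v$.
\item For each node $v$ and each node $u$ of a smaller layer, there is a vertex
$g_{v,u}$ of Player~$1$ with edges $v\to g_{v,u}$, $g_{v,u}\to v$, and
$g_{v,u}\to u$.
\end{itemize}
The vertices $\ell_v$ have rank one, all others have rank zero, and the initial
vertex is $(T,1,1,0)$. For $b=0$ we have $h=12T$ and $n=24T+72T(T-1)$. There are
at most $3n$ edges.

An \emph{orientation} is a function $\chi\colon\{0,1\}^{\le T}\to\{0,1\}^3$. For
a word $z$ of length $j\le T$, let $\Code(z)$ be the union of the rails
$(1,z_1),\dots,(j,z_j)$. If $j\ge1$, let
\[
\Seeds(z)=\{(j,z_j,c,\chi(z)_c)\mid c\in\{1,2,3\}\}\enspace.
\]
This set contains one node of each pair on rail $(j,z_j)$. A set of nodes is
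\emph{conflicting} if it meets both rails of some layer.

Given a play and a node $v$, let $I_v$ be the set of nodes $u$ such that the play
visits $g_{v,u}$ infinitely often. For $y\in\{0,1\}^T$, the Muller condition
$\Win(y,\chi)$ contains the plays that satisfy at least one of the following.
\begin{description}
\item[(W1)] Some vertex $\ell_v$ is visited infinitely often.
\item[(W2)] Some set $I_v$ is conflicting.
\item[(W3)] For some $j$, some $v\in\Seeds(y_{\le j})$ is visited infinitely often
and $I_v\supseteq\Code(y_{<j})$.
\end{description}

\begin{lemma}
\label{lem:spell}
In the $\limsup$-game on $\arena_T$ with condition $\Win(y,\chi)$, Player~$0$
wins with respect to $0$ from a node $v$ if and only if $v\in\Code(y)$. In
particular, she does so from the initial vertex if and only if $y_T=1$.
\end{lemma}

\begin{proof}
We show that she wins from rail $(j,y_j)$ by induction on $j$. At
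$v\in\Seeds(y_{\le j})$, she cycles through the self-loop and the vertices
$g_{v,u}$ with $u\in\Code(y_{<j})$. If Player~$1$ always returns to $v$, then the
play satisfies (W3) and has cost zero. Otherwise, the induction hypothesis
applies. From each other node of the rail, she takes the link to a seed.

From a node outside $\Code(y)$, Player~$1$ returns from $g_{w,u}$ to $w$ if
$u\in\Code(y)$, and moves to $u$ otherwise. Partners share a rail, so the play
never visits $\Code(y)$. If it uses infinitely many links, then its cost is one.
Otherwise, as layers never increase, only one node $w$ is visited infinitely
often. We have $I_w\subseteq\Code(y)$ and $w\notin\Code(y)$, so none of
(W1)--(W3) holds.
\qed
\end{proof}

\subsection{Solving the Qualitative Games in Sub-Arenas}

Fix an orientation $\chi$ and a sub-arena $\arena'$ of $\arena_T$, with any
initial vertex. The winner of the qualitative game $(\arena',\Win(y,\chi))$ from
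a node of layer $j$ depends only on the prefix $y_{\le j}$ of $y$. For a word
$z$, let $W(z)$ be the set of nodes of layers at most $|z|$ from which
Player~$0$ wins this game when $y$ begins with $z$.

For a node $v$ of $\arena'$ and a set $X$ of nodes, let $\In(v,X)$ be the set of
nodes $u$ such that
\begin{itemize}
\item $\arena'$ contains both edges $v\to g_{v,u}\to v$, and
\item $u\in X$, or $\arena'$ lacks the edge $g_{v,u}\to u$.
\end{itemize}
A node $v$ of $\arena'$ in a layer greater than $|z|$ \emph{reads} $z$ if the
part of $\In(v,W(z))$ in layers at most $|z|$ equals $\Code(z)$. The set of words
read by $v$ is closed under prefixes.

Now let $|z|<T$ and $a\in\{0,1\}$. We define three sets of nodes of $\arena'$ in
layer $|z|+1$.
\begin{itemize}
\item $\Free(z)$ contains $v$ if $\In(v,W(z))$ is conflicting, or if, for some
$u\in W(z)$, the arena $\arena'$ contains $v\to g_{v,u}\to u$ but lacks
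$g_{v,u}\to v$.
\item $\Fired(za)$ contains $v$ if $v\in\Seeds(za)$ and $v$ reads $z$. If $z$ is
empty, we also require that $\arena'$ contains the self-loop of $v$.
\item For a set $X$ of such nodes, $\cl(X)$ contains $v$ if $v\in X$, or if
$\arena'$ contains the link from $v$ and $\bar v\in X$, or if $\arena'$ contains
the links from both $v$ and $\bar v$.
\end{itemize}

\begin{lemma}
\label{lem:step}
$W(za)=W(z)\cup\cl(\Free(z)\cup\Fired(za))$.
\end{lemma}

\begin{proof}
Let $X=\Free(z)\cup\Fired(za)$ and let $v\in X$. If the second case of the
definition of $\Free(z)$ applies, then Player~$0$ forces the play into $W(z)$.
Otherwise, she cycles through the $g_{v,u}$ with $u\in\In(v,W(z))$, or takes the
self-loop if $z$ is empty. Either Player~$1$ moves into $W(z)$, or the play
satisfies (W2) or (W3). From the other nodes of $\cl(X)$, she either takes a link
into $X$ or uses two links forever and satisfies (W1).

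Conversely, let $v\notin\cl(X)$ be a node of $\arena'$ in layer $|z|+1$. Within
this layer, a play from $v$ avoids $X$ and uses at most one link. Suppose that it
moves from a node $w$ of this layer to $g_{w,u}$. If $u\notin W(z)$ and the edge
to $u$ is present, then Player~$1$ takes that edge and wins from $u$. Otherwise,
the edge back to $w$ is present, since $w\notin\Free(z)$, and he takes it. In
this case, $u\in\In(w,W(z))$.

If he never leaves the layer, then only one node $w\notin X$ is visited
infinitely often, and $I_w\subseteq\In(w,W(z))$. The latter set is not
conflicting, so (W1) and (W2) fail. If (W3) held, then $w\in\Seeds(za)$ and
$\Code(z)\subseteq\In(w,W(z))$. As there is no conflict, this inclusion would be
an equality. For empty $z$, the play would also use the self-loop of $w$. Hence
$w\in\Fired(za)$, a contradiction.
\qed
\end{proof}

Thus, $W(z)$ can be computed from the values of $\chi$ on the prefixes of $z$ in
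time polynomial in $T$.

The next lemma is the core of the construction. To let both values of a letter
pass, a sub-arena has to keep, in each pair, the link towards the seed. It also
has to delete the opposite link, since otherwise Player~$0$ wins from that pair
regardless of the letter. So the sub-arena has to guess a value of $\chi$, and it
has too few edges to guess many of them.

We call $\chi$ \emph{sparse} if, in every sub-arena of $\arena_T$, every node
reads at most $T(4n+1)$ words. This property does not depend on $y$.

\begin{lemma}
\label{lem:sparse}
In time polynomial in $T$, one can sample a description of an orientation that
is sparse with probability at least $1-n2^{-n}$ and that can be evaluated in time
polynomial in $T$.
\end{lemma}

\begin{proof}
Let $N=4n$. We choose $\chi$ such that any $2T(N+1)$ of its values are
independent and uniform. For this we use the standard construction~\cite{WC}:
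embed $\{0,1\}^{\le T}$ into the field with $2^{T+1}$ elements, evaluate a random
polynomial of degree less than $2T(N+1)$, and keep three bits.

Fix a sub-arena $\arena'$ and one of its nodes $r$. The words read by $r$ form a
tree with at most $T$ levels. Consider a word $z$ in this tree such that $r$ lies
in a layer greater than $|z|+1$; all other words are leaves. Call $z$ \emph{open}
if $\In(r,\cl(\Free(z)))$ contains no node of layer $|z|+1$. This depends only on
the values of $\chi$ on the prefixes of $z$.

If $z$ is not open, then, by Lemma~\ref{lem:step}, some node of layer $|z|+1$
belongs to both $\In(r,W(z0))$ and $\In(r,W(z1))$. It lies on only one rail, so
$z$ has at most one child.

Suppose that $z$ is open and that $r$ reads $za$. Then every node on rail
$(|z|+1,a)$ lies in $W(za)\setminus\cl(\Free(z))$. Consider a pair on this rail.
Neither of its nodes is in $\Free(z)$, and $\arena'$ does not contain both of its
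links. The node that is not in $\Seeds(za)$ is not in $\Fired(za)$ either, so by
Lemma~\ref{lem:step} the link from it is present. Thus, $\arena'$ contains
exactly one link of the pair, and this link ends in the seed. As this holds for
all three pairs, $\chi(za)$ must equal a value determined by $\arena'$, $|z|$,
and $a$.

Now explore the tree in breadth-first order, inspecting $\chi(z0)$ and
$\chi(z1)$ when processing $z$. Stop before processing the $(N+1)$-st open word,
if there is one. The processed words form a tree with at most $N$ branching
points, so there are at most $T(N+1)$ of them. We therefore inspect at most
$2T(N+1)$ values of $\chi$, and may treat them as fully independent.

If the exploration is stopped, then it has discovered more words than it has
processed. Words that are not open have at most one child, so the $N$ processed
open words have at least $N$ children in total. Each of their $2N$ potential
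children is read with probability at most $1/8$, conditioned on all values
inspected before. Hence the exploration is stopped with probability at most
\[
\binom{2N}{N}8^{-N}\le2^{-N}\enspace.
\]
Otherwise, $r$ reads at most $T(N+1)$ words.

Up to its initial vertex, a sub-arena is determined by its edges. So there are at
most $n2^{3n}$ choices of $\arena'$ and $r$, and a union bound yields the claim.
\qed
\end{proof}

\begin{lemma}
\label{lem:list}
Let $\chi$ be a sparse orientation, described as in Lemma~\ref{lem:sparse}, and
let $\arena'$ be a sub-arena of $\arena_T$. In time polynomial in $T$, one can
compute a prefix-closed set $L\subseteq\{0,1\}^{<T}$ with the following property.
For every $y\in\{0,1\}^T$, the winning regions of $(\arena',\Win(y,\chi))$ can be
computed in time polynomial in $T$ from $\arena'$, $\chi$, and any prefix of $y$
that is not in $L$.
\end{lemma}

\begin{proof}
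Let $L$ be the set of words read by some node of $\arena'$. It has at most
$12T^2(4n+1)$ elements, and we compute it level by level using
Lemma~\ref{lem:step}.

Let $\pi\notin L$ be a prefix of $y$, and extend it arbitrarily to a word $y'$ of
length $T$. No node reads a word that begins with $\pi$. Hence, in all layers
greater than $|\pi|$, the sets $\Fired$ are empty along both $y$ and $y'$. The
set $\Free(z)$ depends on $z$ only through $|z|$ and $W(z)$. By
Lemma~\ref{lem:step} and induction, we obtain $W(y)=W(y')$, and we can compute
the latter set. Finally, Player~$0$ wins from a vertex $\ell_v$ or $g_{v,u}$ if
and only if she wins from all its successors, and these are nodes.
\qed
\end{proof}

\subsection{A Word that is Easy to Check}

Fix a rational $\gamma\in(0,1)$. For a number $M$, let $p$ be the least prime
greater than $M$ and put
\[
D=\lceil\log^2M\rceil,\quad m=\lceil\sqrt{\log M}\rceil,\quad
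\eta=\lceil M^{\gamma/m}\rceil,\quad K=\eta^m,\quad q=D\eta\enspace.
\]
Then $K=M^{\gamma+o(1)}$, while $mq$ and $D^m$ are $M^{o(1)}$. We assume that $M$
is large enough for $K\le M$ and $q<p$ to hold.

Let $A=(\alpha_x)_{x\in[\eta]^m}$ and $B$ be lists of $K$ and $M$ vectors from
$\{0,1\}^D$, respectively. For $i\in[D]$, let
$\varphi_i\in\FF_p[X_1,\dots,X_m]$ be the polynomial of degree less than $\eta$
in each variable that satisfies $\varphi_i(x)=(\alpha_x)_i$ for all
$x\in[\eta]^m$. Define
\[
F=\sum_{\beta\in B}\ \prod_{i\colon\beta_i=1}(1-\varphi_i)\enspace.
\]
This polynomial has degree less than $q$ in each variable. For $x\in[\eta]^m$,
the value $F(x)$ is the number of vectors in $B$ that are orthogonal to
$\alpha_x$, since $p>M$.

The word $y(A,B)$ lists the values of $F$ on $[q]^m$ in lexicographic order of
the points, using $\lceil\log p\rceil$ bits for each. It ends with one more bit,
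which is $1$ if and only if $F(x)\ne0$ for some $x\in[\eta]^m$. So this bit
states whether $A$ and $B$ contain an orthogonal pair. The length of the word is
\[
T=q^m\lceil\log p\rceil+1=M^{\gamma+o(1)}\enspace.
\]

\begin{lemma}
\label{lem:check}
Given $A$, $B$, and a set $L\subseteq\{0,1\}^{<T}$, a randomized algorithm finds
a prefix of $y(A,B)$ that is not in $L$. It errs with probability
$\bigo(T^2|L|/M)$ and runs in time $M^{1+o(1)}+(T+|L|)^{\bigo(1)}$, where the
latter exponent does not depend on $\gamma$.
\end{lemma}

\begin{proof}
We can evaluate $F$ at any point of $\FF_p^m$ in time $M^{1+o(1)}+T^{\bigo(1)}$:
evaluate the $\varphi_i$ by interpolation, and then sum over $B$.

For $w\in[q]^i$ with $0\le i\le m$, the \emph{box} of $w$ consists of the points
of $[q]^m$ that begin with $w$. Their values form an infix of $y(A,B)$, the
\emph{content} of the box. Suppose that we know the prefix $\pi$ of $y(A,B)$ that
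precedes this infix. We \emph{test} the box as follows.

Consider all words $\tau$ with $\pi\tau\in L$ that encode a table of values from
$\FF_p$ on the box. Each such table determines a polynomial $P_\tau$ in $m-i$
variables, of degree less than $q$ in each. Choose $\xi\in\FF_p^{m-i}$ uniformly
and compute $F(w,\xi)$. If $P_\tau(\xi)=F(w,\xi)$ for some $\tau$, then the test
succeeds and returns $\tau$. Otherwise, it fails.

The true content satisfies this equation. By the Schwartz--Zippel
lemma~\cite{Schwartz}, every other table satisfies it with probability at most
$mq/p$. Thus, except with probability $|L|mq/p$, the test succeeds exactly if
$\pi$ followed by the true content is in $L$, and it then returns the true
content.

Assume that no test errs. We first test the box $[q]^m$. If this succeeds, then
we compute the last bit from the table and return $y(A,B)$, which is too long to
be in $L$. If the test of a box with more than one point fails, then we test its
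$q$ immediate sub-boxes in order until one fails, and continue with that one.
Each success extends the known prefix as required for the next test. Some sub-box
fails, because the last one ends where the whole box ends. When the test of a
single point fails, we know the value of $F$ there. We append it to the known
prefix and return the result, which is not in $L$.

This takes at most $mq+1$ tests, and we abort if all sub-boxes of a failed box
succeed. Each test evaluates $F$ once. The bounds follow from $mq\le T$ and
$mq=M^{o(1)}$.
\qed
\end{proof}

\subsection{Reducing Orthogonal Vectors to the Threshold Problem}

We now combine the games with the words $y(A,B)$.

\begin{proof}[of Theorem~\ref{thm:lower}]
Choose $c\ge1$, depending only on $d$, such that the following are all
$\bigo(T^c)$: the number $n^d$ for $\arena_T$, the time to construct $\arena_T$,
the polynomial bounds of Lemmas~\ref{lem:sparse} and~\ref{lem:list}, and the
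terms $(T+|L|)^{\bigo(1)}$ and $T^2|L|$ of Lemma~\ref{lem:check} for the set $L$
of Lemma~\ref{lem:list}. Put $\gamma=1/(2\lceil c\rceil)$, so that
$T^c\le M^{1/2+o(1)}$.

Let $\fam$ consist of all games $(\arena',\Win(y(A,B),\chi))$ where $M$ is
sufficiently large, $A$ and $B$ are as above, $\chi$ is a sparse orientation
from the family of Lemma~\ref{lem:sparse}, and $\arena'$ is a sub-arena of
$\arena_T$ with any initial vertex. The winning condition, as well as its
restriction to a sub-arena, is described by $A$, $B$, and $\chi$. This is a
proper class of Muller games, and its games satisfy
$M\le|\game|\le M^{1+o(1)}$.

1) Compute the set $L$ of Lemma~\ref{lem:list}, find a prefix of $y(A,B)$ outside
$L$ by Lemma~\ref{lem:check}, and compute the winning regions from that prefix.
This takes time $M^{1+o(1)}$ and errs with probability $o(1)$. Let $t$ be a
monotonic bound of the form $x^{1+o(1)}$ on this running time.

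2) Assume that such an algorithm exists, without loss of generality with
$\varepsilon<1/2$. Consider an instance of Orthogonal Vectors whose second list
is $B$. Split the first list into $\lceil M/K\rceil$ groups of $K$ vectors,
repeating vectors if necessary. Sample one orientation $\chi$ by
Lemma~\ref{lem:sparse}.

For each group $A$, run the algorithm with $b=0$ on the $\limsup$-game with arena
$\arena_T$ and condition $\Win(y(A,B),\chi)$. Writing down this game takes time
$M^{1+o(1)}$ and does not require computing $y(A,B)$. We cut off each run at its
time bound and take the majority of $\bigo(\log M)$ runs.

With probability $1-o(1)$, the orientation is sparse, so that all these games are
games over $\fam$, and all majorities are correct. By Lemma~\ref{lem:spell}, an
orthogonal pair exists if and only if Player~$0$ wins one of the games with
respect to $0$. Since $h=\Theta(T)$ and $n=\Theta(T^2)$, the total time is at
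most
\[
M^{1-\gamma+o(1)}\cdot T^{1-\varepsilon}\cdot M^{1+o(1)}
=M^{2-\gamma\varepsilon+o(1)}\enspace.
\]
This contradicts the Orthogonal Vectors hypothesis.
\qed
\end{proof}

\section{Solving Vertex-Ranked $\limsup$-Games with Fewer Calls}
\label{sec:upper}

We now show how close to this lower bound one can get.

\begin{theorem}
\label{thm:upper}
Let $\fam$ be a proper prefix-independent class. The threshold problem for
vertex-ranked $\limsup$-games over $\fam$ can be solved in time polynomial in
$n$, plus either
\begin{enumerate}
\item $h+1$ calls to a solver for $\fam$ that returns winning regions, or
\item $\bigo(n^{4/3}\log^{1/3}n)$ calls to a solver for $\fam$ that returns the
winner from one vertex.
\end{enumerate}
All calls are made on sub-arenas of the given arena, possibly with a different
initial vertex.
\end{theorem}

If the solver is randomized, we repeat each call $\bigo(\log n)$ times. For the
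class of Theorem~\ref{thm:lower}, the first item then matches the lower bound up
to the $\varepsilon$ in the exponent.

Both algorithms follow Weinert's scheme. They maintain a set $U\subseteq V$,
initially $V$, whose complement equals its own $0$-attractor. Let $S$ be the
result of deleting from $U$ the $1$-attractor of the high vertices, computed in
the arena induced by $U$. Vertices of Player~$1$ in $S$ have no successor in
$U\setminus S$. Let $Z$ be the winning region of Player~$0$ in the qualitative
game induced by $S$, with $Z=\emptyset$ if $S=\emptyset$. The following facts
underlie \cite[Section~4.2]{Weinert}.

\begin{lemma}
\label{lem:scheme}
\begin{enumerate}
\item If Player~$0$ wins with respect to $b$ from all of $V\setminus U$, then she
also does so from $Z$.
\item If $Z=\emptyset$, then she wins with respect to $b$ from no vertex of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
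1) She follows her winning strategy for $S$. The play either stays in $S$, which
contains no high vertex, or leaves $U$.

2) Player~$1$ keeps the play in $U$. Outside $S$, he attracts it to a high
vertex. Whenever it enters $S$, he starts a winning strategy for $S$. The play
either visits high vertices infinitely often or has a suffix outside $\Win$.
\qed
\end{proof}

To \emph{remove} a set $X\subseteq Z$ means to replace $V\setminus U$ by the
$0$-attractor of $(V\setminus U)\cup X$ and to recompute $S$. By
Lemma~\ref{lem:scheme}, it suffices to remove such sets until $Z$ is empty and
then to check whether the initial vertex has left $U$.

\begin{proof}[of Theorem~\ref{thm:upper}]
1) We repeatedly compute and remove $Z$. Suppose that the set $R$ of vertices
that leave $U$ in some iteration contains no high vertex. We claim that
$R\subseteq S$. Otherwise, start in $R\setminus S$ and let both players follow
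their attractor strategies in $U$. The play stays in $R\setminus S$ until it
reaches a high vertex, a contradiction. Since $Z$ is closed under the
$0$-attractor in $S$, we obtain $R=Z$. The new set $S$ is then $S\setminus Z$, on
which Player~$1$ wins everywhere, so we can stop. Every other iteration deletes a
high vertex, which gives at most $h+1$ calls.

2) Let $n\ge2$ and $k=\lceil(n\log n)^{1/3}\rceil$. A removal deletes no
successor of a surviving vertex of Player~$0$. Hence, within $U$, she can still
keep the play in the surviving part of $S$. So a vertex that has entered $S$
stays there until it leaves $U$.

A vertex of $S$ is \emph{heavy} if it belongs to Player~$1$ and has more than $k$
successors in $U$. A vertex is \emph{touched} when it enters $S$, including at
the start. A vertex of Player~$1$ in $S$ is also touched whenever it loses a
successor. We \emph{mark} each touched vertex that is not heavy afterwards.

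While $S$ contains a marked vertex $v$, we unmark it, ask whether $v\in Z$, and
remove $\{v\}$ if so. Each vertex is marked at most $k+1$ times, so these steps
use $\bigo(nk)$ calls in total.

Suppose that no vertex of $S$ is marked. We claim that $Z$ is empty or contains a
heavy vertex. Let $Z\ne\emptyset$, and let $v\in Z$ be a vertex that was touched
last among those of $Z$. Since that moment, the present set $Z$ has been
contained in $S$, and its vertices of Player~$1$ have had no successor in
$U\setminus Z$. So Player~$0$ has won the game on $S$ from $v$ throughout. If $v$
were not heavy, it would have been marked, queried, and removed.

In this situation we perform a \emph{sweep}, during which $S$ is fixed. Let $C$
be the set of heavy vertices. Among the vertices not yet queried in this sweep,
we query one that is a successor of the most vertices in $C$. If it is not in
$Z$, then neither are its predecessors in $C$, and we delete them from $C$. We
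repeat this until $C$ is empty or we have found $\lceil k/2\rceil$ vertices of
$Z$. In the former case, $Z=\emptyset$ by the claim, and we stop. In the latter,
we remove the vertices found and return to the marked vertices.

During a sweep, every vertex of $C$ has more than $k/2$ unqueried successors.
Each negative answer therefore deletes at least a $k/(2n)$-fraction of $C$, so a
sweep receives $\bigo((n/k)\log n)$ negative answers. There are at most
$2n/k+1$ sweeps, and they receive at most $n$ positive answers altogether. The
total number of calls is
\[
\bigo\bigl(nk+(n/k)^2\log n\bigr)=\bigo(n^{4/3}\log^{1/3}n)\enspace.
\]
All other steps take polynomial time.
\qed
\end{proof}

Lemma~\ref{lem:scheme} also explains the role of randomness in
Theorem~\ref{thm:lower}.

\begin{remark}
\label{rem:random}
By Lemma~\ref{lem:scheme}, the final set $U$ certifies a loss of Player~$0$, and
checking it takes one computation of winning regions. Suppose that our class had
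a deterministic almost linear-time algorithm for winning regions. Given a sparse
orientation as advice, one could then verify the absence of an orthogonal pair in
nondeterministic time $M^{2-\gamma+o(1)}$, by guessing $U$ for each group. This
would refute the non-uniform nondeterministic Strong Exponential Time Hypothesis
of Carmosino et al.~\cite{NSETH}.
\end{remark}

\section{Conclusion}

Under the Orthogonal Vectors hypothesis, and with randomized solvers allowed, the
polynomial gap between Weinert's bounds for $\sup$-games and for $\limsup$-games
cannot be closed by any algorithm. For solvers that return winning regions, the
optimal exponent of the overhead in the number of high vertices is exactly one.
For solvers that return a single winner, the optimal exponent in the number of
all vertices lies between $1/2$ and $4/3$.

Two questions remain. The first is the exact value of the latter exponent. Our
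arena has quadratic size because each layer reads the whole word spelled so far,
and this is what gives the qualitative solver enough information to check it.
The second is whether a standard hypothesis yields a similar lower bound for a
class with a deterministic solver. Once a sparse orientation is fixed, our solver
uses randomness only in Lemma~\ref{lem:check}, so it would suffice to find hard
words for which that lemma has a deterministic counterpart.

\end{document}
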